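# A Short Potential-Based Proof of the Joint Regret and Sample Complexity Guarantee in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the dueling bandits problem with two simultaneous objectives, *Regret Minimization* (RM) and *Best Arm Identification* (BAI). The main theorem of Ma, Ding, Zhang and Zhou (KDD 2025) states that their algorithm WSW-PE identifies the best of $N$ totally ordered arms efficiently, while incurring expected weak regret $O(N\log N/\Delta^6)$. Its proof imports the analysis of the Winner Stays algorithm by Chen and Frazier. We give a short, self-contained proof for the same algorithm and every confidence level. The imported analysis is replaced by a one-step inequality for a single potential: the stake of the incumbent arm times the harmonic number of its rank. The same inequality sharpens the Winner Stays bound to $O(N\log N/\Delta^4)$. We also bound the regret of runs that eliminate the best arm by mistake, a case the original proof does not discuss.

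**KEYWORDS:** dueling bandits, weak regret, best arm identification, potential function

## 1 INTRODUCTION

Many learning systems, including recommenders, improve by showing a user two items and observing which one is preferred. The dueling bandits problem [2, 12] models this interaction. A learner may want to show the best item as often as possible, which is *regret minimization* (RM). It may instead want to name that item after few comparisons, which is *best arm identification* (BAI).

With numerical rewards, these objectives call for different amounts of exploration [1]. Ma et al. [7] showed that in dueling bandits one algorithm can serve both. Their WSW-PE schedules comparisons by the Winner Stays rule WS-W [3] and discards an arm when a pairwise confidence test rejects it.

The BAI half of their main theorem [7, Theorem 3.5] is a short concentration argument. The difficulty lies in the RM half. There the regret is split into four sums, which are estimated with lemmas of Chen and Frazier [3]. Those lemmas control the duration of a gambler's ruin game, the number of games in which the incumbent is the worse arm, and the last epoch containing such a game. They were proved for a process without eliminations, whereas an elimination can interrupt a game or remove the best arm. This leads to our question:

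*Can the full guarantee of WSW-PE be proved directly, by a short argument that tolerates eliminations?*

We show that it can. A potential function pays for every comparison in an epoch, however the individual games end. Summing over epochs then bounds all regret incurred while the best arm is present. This needs no exact gambler's ruin formulas, no separate count of games with a worse incumbent, and no four-term decomposition. A counting argument handles the remaining runs, in which the best arm is lost. The only outside tools are Hoeffding's inequality, Wald's identity and the maximal inequality for supermartingales.

## 2 PROBLEM FORMULATION

This section fixes the model, the objectives and the algorithm, all taken from [7].

**Assumption 1 (Total order).** *There are $N\ge2$ arms, and arm $a$ beats arm $b$ with probability $p_{a,b}=1-p_{b,a}$. Under a labeling unknown to the learner, $p_{a,b}>1/2$ whenever $a<b$.*

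We call $a$ *better* than $b$ if $a<b$. Arm 1 is the Condorcet winner.

**The learning procedure.** At each step the learner chooses two distinct arms and observes an independent duel between them. After $T$ duels it stops and outputs an arm.

**Objective 1: RM.** The cumulative weak regret $R_w$ is the number of duels in the whole run that do not involve arm 1.

**Objective 2: BAI.** Given $\delta\in(0,1)$, the learner should output arm 1 with probability at least $1-\delta$, with small sample complexity $T$.

The difficulty of an instance is measured by the gaps
$$\Delta_{a,b}=|p_{a,b}-\tfrac12|,\qquad \Delta^*=\min_{b\ne1}\Delta_{1,b},\qquad \Delta=\min_{a\ne b}\Delta_{a,b}.$$
We write $\gamma=2\Delta\le 1$, $\lambda=\log(8N/\delta)>2$, and $H_r=\sum_{k=1}^r1/k$ with $H_0=0$. All implied constants are absolute.

**The pairwise test.** For $a<b$, let $D_{a,b}(n)$ be the wins minus the losses of $a$ in the first $n$ duels of this pair. The confidence region of [7, Equation (2)] excludes $1/2$ exactly when
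$$|D_{a,b}(n)|>g(n):=\sqrt{2n\log(8Nn^2/\delta)}.$$
At the first such $n$, denoted $\tau_{a,b}$, the test *stops* and *rejects* the trailing arm. The test is *wrong* if it rejects the better arm. We regard each pair's outcomes as drawn in advance, so these notions are defined even if the algorithm never completes the test.

> **Algorithm 1: WSW-PE** [7, Algorithm 3]
>
> Initialize the active set $\mathcal X=[N]$, the qualified set $Q=[N]$, the scores $S_a=0$ and the epoch $\ell=1$. Pick a random *incumbent* $i$. While $|\mathcal X|>1$, perform the following *iteration*.
>
> 1. Draw a *challenger* $j$ uniformly from $Q\setminus\{i\}$.
> 2. Duel $i$ and $j$ repeatedly. Each duel adds 1 to the winning arm's score and subtracts 1 from the other's. Finish when one of the two is *ruined*, meaning that its score is $-\ell$, or when their test stops.
> 3. The ruined or rejected arm loses the iteration and leaves $Q$. A rejected arm is also *eliminated* from $\mathcal X$. The other arm becomes the incumbent.
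> 4. If $|Q|=1$, start a new epoch: $Q\leftarrow\mathcal X$ and $\ell\leftarrow\ell+1$.
>
> Output the remaining active arm.

Since $g$ is increasing, a rejected arm trails its opponent by more than ever before. It has therefore lost the latest duel, as a ruined arm has. So Step 3 is unambiguous when both stopping conditions occur together.

## 3 PROPOSED APPROACH

We first treat the pairwise tests, which settle BAI. We then write
$$R_w=R'+R'',$$
where $R'$ is the regret incurred while arm 1 is active and $R''$ is the number of duels after its elimination. Complete proofs are in Appendix A.

### 3.1 BAI: only the tests matter

Put $\varepsilon=\delta/(8N\lambda)$. For $0<d\le1/2$, let $m(d)$ be the least positive integer $n$ with $nd^2\ge8\log(8Nn^2/\delta)$. Then
$$m(d)=O\!\left(\frac1{d^2}\log\frac{N}{d\delta}\right).\tag{1}$$

**Lemma 3.1.** *Fix arms $a<b$.*

*(i) At any stopping time at which both arms are active and $a$ does not trail $b$, the conditional probability that their test is wrong is at most $\varepsilon$.*

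*(ii) If $\Delta_{a,b}\ge d$ and $n\ge m(d)$, then $\mathbf P[\tau_{a,b}>n]\le(\delta/(8Nn^2))^4$.*

As Ma et al. observed, every duel either incurs regret or advances one of the $N-1$ tests involving arm 1. Lemma 3.1 therefore bounds the sample complexity.

### 3.2 RM: one potential pays for an epoch

Call $S_a+\ell$ the *stake* of arm $a$. An iteration is a gambling game between a challenger with stake 1 and an incumbent with some stake $h$. Let $r$ be the number of arms in $Q$ that are better than the incumbent. Our potential is
$$\Phi=h\,H_r.$$

A worse challenger costs at most $1/\gamma$ duels on average. If it wins, $r$ may increase greatly, but its expected final stake is at most 1, so it adds little to $\Phi$. A better challenger may cost $h/\gamma$ duels. However, it wins with probability at least $\gamma$, and moving to a uniformly chosen better arm lowers $H_r$ by exactly 1 on average. The potential thus falls by about $\gamma h$, in proportion to the cost.

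**Lemma 3.2.** *Condition on the history at the start of any iteration of epoch $\ell$, before the challenger is drawn. The expected number of duels remaining in that epoch is at most $3N\ell H_N/\gamma^2$.*

The score of arm 1 drifts upward, and epoch $\ell$ contributes to $R'$ only if that score falls to $1-\ell$. Summing over epochs gives the following bound.

**Lemma 3.3.** $\displaystyle \mathbb E[R']\le\frac{3NH_N}{16\,\Delta^2\Delta^{*2}}.$

**Remark 1.** *The proofs of Lemmas 3.2 and 3.3 remain valid with the tests switched off. Algorithm 1 is then WS-W, and $R_w=R'$. These two lemmas alone therefore reprove [3, Theorem 1] up to an absolute constant, with $\Delta^{-2}\Delta^{*-2}$ in place of $\Delta^{-6}$.*

### 3.3 Achieving both guarantees

The expected regret also includes runs that eliminate arm 1. Since $\delta$ may be a constant, these runs cannot be neglected. We bound their cost by counting how often the best active arm changes.

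**Lemma 3.4.** *Uniformly in $\delta\in(0,1)$, we have $\mathbb E[R'']=O(N\log N/\Delta^6)$.*

Together, the lemmas give the main theorem.

**Theorem 3.5** (Theorem 3.5 of [7]). *Under Assumption 1, for every $\delta\in(0,1)$, WSW-PE has both of the following properties.*

- ***Sample complexity.*** *With probability at least $1-\delta$, it stops, outputs the Condorcet winner, and satisfies*
$$T\le R_w+O\!\left(\frac{N}{\Delta^{*2}}\log\frac{N}{\Delta^*\delta}\right).$$
- ***Expected regret.*** $\displaystyle \mathbb E[R_w]=O\!\left(\frac{N\log N}{\Delta^6}\right).$

**Remark 2 (The random challenger).** *The discussion after the theorem in [7] suggests that Step 1 may use an arbitrary selection rule. That extension fails. Take $p_{a,b}=1$ for $a<b$ and $\delta\le e^{-N}$, so that no test stops within $N$ duels, and always select the worst available challenger. If the first incumbent is $i$, then each arm $k=i-1,\dots,2$ needs $N-k$ duels to ruin arm $k+1$. For uniform $i$, the expected regret is $\Omega(N^2)$, although $\Delta=1/2$.*

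## 4 RELATED WORK

We group earlier work by objective and indicate the ideas we borrow.

**Work on RM.** The closest analysis is that of Chen and Frazier [3]. We take from it the view of an iteration as a gambler's ruin game, the distinction between better and worse challengers, and the geometric decay over epochs. Counting random improvements of a candidate with harmonic numbers is classical, and Yue et al. [12] used it for dueling bandits. To our knowledge, weighting the harmonic number by the stake is new, as is the argument for Lemma 3.4. Peköz et al. [8] give a simple analysis of a different rule, Beat the Winner, with a bound quadratic in $N$. Saad et al. [9] obtain linear dependence on $N$ through online mirror descent.

**Work on BAI.** Elimination with Hoeffding bounds that hold at all times is standard [4]. Falahatgar et al. [5] and Saad et al. [10] study the sample complexity of finding a best arm from duels. Our proof of the BAI half is essentially that of Ma et al. [7]. We retain an extra factor $1/\lambda$ in the error probability because Lemma 3.4 uses it.

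**Work on both objectives.** The algorithm and the theorem are due to Ma et al. [7]. Their argument, together with the lemmas of [3], is the only earlier proof we know. Wang and Ding [11] recently gave a tournament-based algorithm whose expected identification time and weak regret are both $O(N\Delta^{-2}\log(1/(\delta\Delta)))$, without assuming a total order. Their rate is better for fixed $\delta$. It does not imply Theorem 3.5, since it concerns another algorithm and its regret bound grows as $\delta\to0$.

## 5 CONCLUSION

We proved the joint RM and BAI guarantee of WSW-PE from elementary tools. The central step is a drift inequality for $hH_r$, which replaces the earlier analysis of Winner Stays and improves its dependence on the gap. The power $\Delta^{-6}$ now enters only through our estimate for runs that eliminate the Condorcet winner. We have not tried to optimize that estimate.

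# Supplementary Materials

## A ANALYSIS

We use three textbook results.

- *Hoeffding's inequality* [6]. A sum of $n$ independent $\pm1$ variables lies at least $t\ge 0$ below its mean with probability at most $e^{-t^2/(2n)}$.
- *Wald's identity.* A sum of bounded i.i.d. steps with mean $\mu$, stopped at a stopping time $n$ of finite mean, has expectation $\mu\,\mathbb E[n]$.
- *The maximal inequality.* A nonnegative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$.

### A.1 Proof of Lemma 3.1

(i) The current lead of $a$ is nonnegative and $g$ is increasing. So a wrong test requires that, for some $n$, the next $n$ outcomes of the pair sum to less than $-g(n)$. This forces $n>g(n)$, and hence $n>2\lambda$. These outcomes are independent of the history and have positive mean. By Hoeffding's inequality, the probability is at most
$$\sum_{n>2\lambda}e^{-g(n)^2/(2n)}=\sum_{n>2\lambda}\frac{\delta}{8Nn^2}\le\frac{\delta}{8N(2\lambda-1)}\le\varepsilon.$$

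(ii) The function $\log(8Nn^2/\delta)/n$ decreases for $n\ge1$, so the inequality defining $m(d)$ holds for every $n\ge m(d)$. In particular $g(n)\le nd$, while $\mathbb E[D_{a,b}(n)]\ge2nd$. Therefore
$$\mathbf P[\tau_{a,b}>n]\le\mathbf P[D_{a,b}(n)\le nd]\le e^{-nd^2/2}\le\Big(\frac{\delta}{8Nn^2}\Big)^4.\qquad\square$$

### A.2 Proof of Lemma 3.2

We start with three observations.

**(F1)** *At the start of an iteration of epoch $\ell$, the incumbent has stake $1\le h\le N\ell$, the other arms of $Q$ have stake 1, and the arms of $\mathcal X\setminus Q$ have stake 0.*

This follows by induction: an arm that leaves $Q$ but stays active has been ruined, and a new epoch adds 1 to every stake. The bound $h\le N\ell$ holds because the $N$ scores sum to zero and none is below $-\ell$.

**(F2)** *From any stopping time, and for as long as an arm duels only worse arms, the conditional probability that its score ever falls by $t$ is at most $(1-\gamma)^t$. For arm 1, we may replace $\gamma$ by $2\Delta^*$.*

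This is trivial for $\gamma=1$. Otherwise $(1-\gamma)^{S_a}$ is a supermartingale, because $\frac{1+\gamma}2(1-\gamma)+\frac{1-\gamma}2(1-\gamma)^{-1}\le1$. Normalize it and apply the maximal inequality.

**(F3)** *Given the history and the pair, the better arm wins the iteration with probability at least $\gamma$. If the iteration has $n$ duels and takes the worse arm's stake from $x$ to $y\ge0$, then $\mathbb E[y]+\gamma\,\mathbb E[n]\le x$.*

The loser, whether ruined or rejected, ends the iteration with a lower score than it began with. So the first claim is (F2) with $t=1$. The second is Wald's identity. Here $\mathbb E[n]<\infty$, since $n$ is at most the exit time of a random walk from a bounded interval.

**The drift inequality.** Consider an iteration that starts with potential $\Phi=hH_r$ and has $n$ duels. Let $\Phi'$ be the potential after Step 3. We claim that
$$\gamma^2\,\mathbb E[n]+\mathbb E[\Phi']\le\Phi+2H_N.\tag{2}$$
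The winner's stake is at most $h+1$. We condition on the type of challenger.

*The challenger is worse.* Let $y$ be its final stake. If it loses, then $\Phi'\le(h+1)H_r$. If it wins, then $\Phi'\le yH_N$. In both cases $\Phi'\le\Phi+(1+y)H_N$. By (F3), $\mathbb E[y]+\gamma\,\mathbb E[n]\le1$. Since $\gamma\le1\le H_N$, this gives (2).

*The challenger is better.* The number $s$ of qualified arms better than it is uniform on $\{0,\dots,r-1\}$. For each $s$ it wins with probability at least $\gamma$, and then $H_r$ is replaced by $H_s$. If it loses, $r$ does not increase. Since $\sum_{s<r}(H_r-H_s)=\sum_{k=1}^r k\cdot\frac1k=r$, we have
$$\mathbb E[\Phi']\le(h+1)\Big(H_r-\frac\gamma r\sum_{s<r}(H_r-H_s)\Big)=(h+1)(H_r-\gamma)\le\Phi+H_N-\gamma h.$$
By (F3), $\gamma\,\mathbb E[n]\le h$, which again gives (2).

Now sum (2) over the fewer than $N$ iterations left in the epoch. The potential is nonnegative and starts at no more than $N\ell H_N$. So the expected number of remaining duels is at most $(N\ell+2N)H_N/\gamma^2\le3N\ell H_N/\gamma^2$. $\square$

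### A.3 Proof of Lemma 3.3

Epoch $\ell$ contributes nothing to $R'$ until one of its iterations starts with arm 1 active but not the incumbent. At that moment $S_1\le1-\ell$ by (F1). By (F2), this happens with probability at most $(1-2\Delta^*)^{\ell-1}$. Applying Lemma 3.2 at the first such iteration of each epoch gives
$$\mathbb E[R']\le\frac{3NH_N}{\gamma^2}\sum_{\ell\ge1}\ell\,(1-2\Delta^*)^{\ell-1}=\frac{3NH_N}{16\,\Delta^2\Delta^{*2}}.\qquad\square$$

### A.4 Proof of Lemma 3.4

Put $m=m(\Delta)$, so that $m\ge1/\gamma$. *Cut* the run as soon as some pair has dueled $m$ times without its test stopping. A cut requires $\max\tau_{a,b}>m$, and we always have $T\le N^2\max\tau_{a,b}$. By Lemma 3.1(ii), the expected number of discarded duels is at most
$$N^2\sum_{a<b}\mathbb E\big[\tau_{a,b}\mathbf 1_{\{\tau_{a,b}>m\}}\big]\le N^4\sum_{n\ge m}\frac{n+1}{(8Nn^2)^4}\le1.$$
From now on we work with the cut run, in which no pair duels more than $m$ times.

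Call the best active arm the *leader*, and call the period during which it leads its *reign*. Let $K<N$ be the number of eliminated leaders. The duels after the elimination of arm 1 are those of the $K$ reigns following the first.

**Each reign has conditional expected length at most $3Nm/\gamma$.** Suppose a reign starts in epoch $\ell_0$, so the leader's score is at least $-\ell_0$. If the leader sits out an iteration of its reign in epoch $\ell_0+t$, with $t\ge1$, then its score has fallen by at least $t-1$, by (F1). By (F2), the expected number of epochs in which it sits out is at most $1+\sum_{t\ge1}(1-\gamma)^{t-1}=1+1/\gamma$. Each epoch uses fewer than $N$ pairs, and fewer than $N$ pairs contain the leader. The reign therefore uses at most $3N/\gamma$ pairs in expectation, each for at most $m$ duels.

**Few iterations can ruin the better arm.** Call an iteration *risky* if $h\le m$ or the challenger is the better arm. Ruining the incumbent takes at least $h$ duels, so the better arm can be ruined only in a risky iteration.

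Split the run into fewer than $N$ stretches, each ending with an elimination or the cut. Within a stretch, $h$ strictly increases from one iteration to the next, because the winner collects both stakes. Hence at most $Nm$ iterations have $h\le m$.

In any other risky iteration, the incumbent cannot be ruined. With probability at least $\gamma$ the challenger does not lose either, by (F3), and then the stretch ends. So there are at most $N/\gamma\le Nm$ such iterations in expectation. In total, the expected number of risky iterations is at most $2Nm$.

**Few leaders are eliminated.** When a reign starts, *mark* every pair formed by the leader and another active arm. When the pair of a risky iteration is drawn, mark that pair. In both cases, omit the mark if the better arm currently trails the other. By Lemma 3.1(i), each mark falls on a pair with a wrong test with conditional probability at most $\varepsilon$.

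Suppose that $b$ eliminates the leader $a$. Their test is wrong, and we claim that their pair was marked. If $a$ did not trail $b$ when its reign started, the pair was marked then. Otherwise, some iteration before the reign took $D_{a,b}$ from a nonnegative value to a negative one. Both arms survived that iteration, so it ended with the ruin of $a$. It was therefore risky, and it marked the pair.

Distinct eliminated leaders give distinct pairs. Hence $\mathbb E[K]$ is at most $\varepsilon$ times the expected number of marks:
$$\mathbb E[K]\le\varepsilon\big(N(1+\mathbb E[K])+2Nm\big).$$
Since $N\varepsilon\le1/8$, it follows that $\mathbb E[K]\le4\varepsilon Nm$.

**Combining the estimates.** Each reign starts at a stopping time. Adding back the discarded duels, we obtain
$$\mathbb E[R'']\le1+\frac{3Nm}{\gamma}\cdot4\varepsilon Nm=1+\frac{3\delta Nm^2}{4\lambda\Delta}.$$
By (1) and $\log(1/\Delta)\le\Delta^{-1/2}$, we have $m=O(\lambda\Delta^{-5/2})$. The last term is thus $O(\delta\lambda N/\Delta^6)$. Finally, $\delta\lambda\le\log(8N)+1$ for every $\delta\in(0,1)$. $\square$

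### A.5 Proof of Theorem 3.5

The algorithm stops almost surely, because $T\le\sum_{a<b}\tau_{a,b}$ and each term is almost surely finite by Lemma 3.1(ii).

Apply both parts of Lemma 3.1 to the $N-1$ pairs containing arm 1, using time zero in (i) and $d=\Delta^*$ in (ii). With probability at least $1-2(N-1)\frac{\delta}{8N}\ge1-\delta$, none of these tests is wrong and each stops within $m(\Delta^*)$ duels. On this event arm 1 is never eliminated, so it is the output. Every duel without arm 1 is counted in $R_w$, so
$$T\le R_w+(N-1)\,m(\Delta^*).$$
With (1), this proves the first assertion.

The second assertion follows from $R_w=R'+R''$, Lemmas 3.3 and 3.4, and $\Delta\le\Delta^*\le1/2$. $\square$
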